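# OPTIMALLY SPARSE ORTHONORMAL BASES OF SHEARLETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct 30 real-valued functions whose parabolic dilations, shears and integer translations form an orthonormal basis of $L^2(\mathbb R^2)$. Every function is at least as sparse in this basis as in the band-limited Parseval frame of shearlets, in the sense of $\ell^p$ for all $0<p\le 2$. We then restrict these shearlets to a horizontal and a vertical cone and add boundary elements, which make up a proportion $O(2^{-j})$ of scale $j$. The result is an orthonormal basis whose $N$-term approximations satisfy

$$\|f-f_N\|_2^2\le C\,N^{-2}(\log N)^3$$

for functions that are $C^2$ away from a $C^2$ edge. This rate is optimal up to the logarithm.

The generators are not all smooth, and we prove that they cannot be. If a Riesz basis of shearlets with finitely many generators obeys the $\ell^p$ comparison for some $p<1$, then its generators cannot all lie in a Sobolev space $H^s$ with $s>p/(2-2p)$. For a fixed $p$, the exponent $s=p/1000$ is attainable.

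**Key words.** affine systems, composite dilations, filter banks, orthonormal bases, shearlets, sparse representation

**AMS subject classifications.** 42C15, 42C40, 41A25

## 1. Introduction.

A wavelet basis on the line has three properties at once. It is orthonormal, it is generated from a few functions by affine changes of variable, and it gives sparse expansions of piecewise smooth functions. In the plane the third property is lost. For an image with a $C^2$ edge, the squared $N$-term wavelet error is of order $N^{-1}$, while the benchmark found by Donoho [6] is $N^{-2}$.

The curvelets of Candès and Donoho [4] achieve

$$\|f-f_N\|_2^2\le C\,N^{-2}(\log N)^3,\tag{1.1}$$

but they are neither orthonormal nor an affine system. Guo and Labate [9] restored the affine structure by proving (1.1) for shearlets. Their system is a redundant Parseval frame. This leaves the question of whether an orthonormal basis of shearlets can be equally sparse.

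The earlier evidence is discouraging. Orthonormal shearlet bases appear in [11], but the Fourier transforms of their generators have jumps, so even a smooth function need not have summable coefficients. Houska [13] ruled out shearlet scaling functions under mild regularity assumptions. Durand [7] and Zhu and Daubechies [16] found obstructions to smooth, critically sampled directional filter banks. The later sparsity theorems, for compactly supported shearlets [14], dualizable shearlets [15] and parabolic molecules [8], are stated for frames and do not produce an orthonormal basis.

The main goal of this paper is to answer the question affirmatively, with finitely many generators and with modified elements where the two cones meet. The key observation is that sparsity needs only half of the usual localization. Each element of the frame must have a sparse expansion in the basis, but the elements of the basis need not have sparse expansions in the frame. Our generators have long tails towards fine scales, spread so thinly that no single frame element sees much of them. We also show that this roughness is unavoidable.

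Several tools come from elsewhere. Completing a Parseval frame to a basis of a larger space is Naimark's idea; see [12]. The joining of angular windows across the diagonals follows [10]. The description of a filter by paths of preimages is familiar from the theory of scaling functions [5]. Closing a feedback loop in a unitary operator is standard in systems theory. The proof of roughness uses the principle that a Fredholm index obstructs diagonalization modulo compact operators [3], and its conclusion is akin to Auscher's theorem on Hardy space wavelets [2].

**1.1. Notation.** Points $x$ are columns, frequencies $\xi$ are rows, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. A function of $\xi$ also denotes the corresponding Fourier multiplier. Points of $\mathbb T=\mathbb R/\mathbb Z$ are represented in $[-\frac12,\frac12]$. The $N$-th largest modulus in a sequence $c$ is $|c|_{(N)}$, and $e_\lambda$ is a unit coordinate vector.

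We write $\|K\|_p$ for the operator quasi-norm of a matrix on $\ell^p$. For $p\le1$ it is the supremum of the $\ell^p$ quasi-norms of the columns, and $\|\cdot\|_p^p$ is subadditive.

**1.2. Shearlets.** Let

$$A=\begin{pmatrix}4&0\\0&2\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

and put $g_{j,\ell,k}(x)=2^{3j/2}g(B^\ell A^jx-k)$. The **shearlet system** generated by $g^1,\dots,g^L$ is

$$\mathcal{SH}(g^1,\dots,g^L)=\{g^i_{j,\ell,k}:\ 1\le i\le L,\ j,\ell\in\mathbb Z,\ k\in\mathbb Z^2\}.$$

We fix smooth, even, nonnegative functions $a,b,\hat\psi_2$ on $\mathbb R$ with the following properties (see Appendix A).

- $a^2+b^2=1$, with $a(t)=1$ for $|t|\le\frac7{16}$ and $a(t)=0$ for $|t|\ge\frac12$.
- $\sum_{n\in\mathbb Z}\hat\psi_2(t-n)^2=1$, with $\hat\psi_2(t)=1$ for $|t|\le\frac38$ and $\hat\psi_2(t)=0$ for $|t|\ge\frac58$.

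Set $\hat\psi_1(t)=b(4t)a(t)$ and $\hat\psi(\xi)=\hat\psi_1(\xi_1)\hat\psi_2(\xi_2/\xi_1)$. This $\psi$ satisfies the assumptions of [9], and $\mathcal{SH}(\psi)$ is a Parseval frame for $L^2(\mathbb R^2)$.

Let $\mathcal E^2(R)$ be the class of images considered in [9]. Its members are $f_0+f_1\mathbf 1_P$, where $f_0,f_1$ are supported in $[0,1]^2$ and have $C^2$ norm at most 1. The set $P\subset[0,1]^2$ is star-shaped, with a radius function obeying $\rho\le\rho_0<1$ and $|\rho''|\le R$. We say that a sequence $c=c(f)$ has **optimal decay** if

$$\sup_{f\in\mathcal E^2(R)}|c(f)|_{(N)}\le C\,N^{-3/2}(\log(N+1))^{3/2},\qquad N\ge1.\tag{1.2}$$

Theorem 1.1 of [9] states that $\{\langle f,\psi_{j,\ell,k}\rangle: j\ge0,\ |\ell|\le2^j,\ k\in\mathbb Z^2\}$ has optimal decay.

**1.3. Main results.**

**Theorem 1.1.** *There are real-valued $\varphi^1,\dots,\varphi^{30}\in L^2(\mathbb R^2)$, with $C^\infty$ Fourier transforms supported in a cone $|\xi_2|\le C|\xi_1|$, such that $\mathcal{SH}(\varphi^1,\dots,\varphi^{30})$ is an orthonormal basis of $L^2(\mathbb R^2)$ and, for every $0<p\le2$,*

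$$\sum_i\sum_{j,\ell,k}|\langle f,\varphi^i_{j,\ell,k}\rangle|^p\le C_p\sum_{j,\ell,k}|\langle f,\psi_{j,\ell,k}\rangle|^p,\qquad f\in L^2(\mathbb R^2).\tag{1.3}$$

To treat edges of every orientation we use two cones, as is done for the frame.

**Theorem 1.2.** *There are constants $C_0,C$ and a real-valued orthonormal basis of $L^2(\mathbb R^2)$ that consists of*

*(i) the shearlets $\varphi^i_{j,\ell,k}(x)$ and $\varphi^i_{j,\ell,k}(Jx)$, with the generators of Theorem 1.1, for $j\ge0$, $|\ell|\le2^j-C_0$ and $k\in\mathbb Z^2$;*

*(ii) for each $j\ge-1$, the translates by $2^{3-j}\mathbb Z^2$ of at most $C2^j$ functions whose Fourier transforms are supported within an angle $C2^{-j}$ of the diagonals.*

*The coefficients in this basis have the optimal decay (1.2). Hence the approximation $f_N$ formed from the $N$ largest coefficients satisfies (1.1) for $N\ge2$, uniformly over $f\in\mathcal E^2(R)$.*

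The family (ii) contains the coarse scale and boundary elements. For comparison, at a large scale $j$ the family (i) consists of the translates, by the same lattice, of about $4^j$ functions.

**Theorem 1.3.** *Let $0<p<1$.*

*(a) Suppose that $\mathcal{SH}(\varphi^1,\dots,\varphi^L)$ is a Riesz basis of $L^2(\mathbb R^2)$ satisfying (1.3) for this $p$. If $s>p/(2-2p)$, then some $\varphi^i$ is not in $H^s(\mathbb R^2)$.*

*(b) There is an orthonormal basis $\mathcal{SH}(\varphi^1,\dots,\varphi^{30})$ satisfying (1.3) for this $p$, with all generators in $H^{p/1000}(\mathbb R^2)$.*

**1.4. Construction of the bases.** Both bases come from one construction, carried out over two index sets. A **wedge** is a triple $\nu=(\kappa,j,\ell)$ with $\kappa\in\{0,1\}$. It has *scale* $j$, *slope* $2^{-j}\ell$, *direction* $(1,2^{-j}\ell)J^\kappa$ and matrix $M_\nu=B^\ell A^jJ^\kappa$.

- In the **affine case** we use all wedges $(0,j,\ell)$ with $j,\ell\in\mathbb Z$.
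- In the **cone case** we use $(0,j,\ell)$ with $j\ge-1$, $|\ell|\le2^j$, and $(1,j,\ell)$ with $j\ge0$, $|\ell|<2^j$.

Let $\Lambda$ be the set of indices $\lambda=(\nu,k)$ with $k\in\mathbb Z^2$, and write $g_\lambda(x)=2^{3j/2}g(M_\nu x-k)$.

A **string** is a subset of $\Lambda$ on which only $k_1$ varies. A sequence $u\in\ell^2(\Lambda)$ has, on each string, a Fourier series $\sum_{k_1}u_{k_1}e^{-2\pi ik_1\theta}$. A bounded function $m$ on $\mathbb T$ acts on $\ell^2(\Lambda)$ by multiplying all these series. We call it a **filter**, and a *real* filter if $m(-\theta)=\overline{m(\theta)}$. We need three even filters with values in $[0,1]$:

- $E$ is the indicator function of $|\theta|\ge\frac14$.
- $\zeta$ is smooth, vanishes for $|\theta|\le\frac14$, and equals 1 for $|\theta|\ge\frac3{10}$.
- $\chi_\delta$, for small $\delta$, vanishes for $|\theta|\le\delta$, equals 1 for $|\theta|\ge2\delta$, and has $d$-th derivative $O(\delta^{-d})$ for each $d$.

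Define an isometry $S$ of $\ell^2(\Lambda)$ by

$$Se_{(\kappa,j,\ell,k)}=e_{(\kappa,j+1,2\ell,Ak)}.$$

It preserves directions and maps distinct strings into distinct strings. Let $\Lambda^\circ$ be the union of the strings that it does not reach.

The next two theorems hold in both cases and are proved in Section 2.

**Theorem 1.4.** *There are operators $W:L^2(\mathbb R^2)\to\ell^2(\Lambda)$, $Z:\ell^2(\Lambda)\to\ell^2(\Lambda)$ and $V:\ell^2(\Lambda)\to L^2(\mathbb R^2)$ such that, for $0<p\le1$ and integers $d>2/p$:*

*(i) the map $(f,v)\mapsto Wf+Zv$ is unitary from $L^2(\mathbb R^2)\oplus\ell^2(\Lambda)$ onto $\ell^2(\Lambda)$, and $\|Z\chi_\delta\|_p\le C\delta^{-d}$;*

*(ii) $V^*V=E$, and $WV\zeta$ and its adjoint are bounded on $\ell^p$;*

*(iii) in the affine case $(Wf)_\lambda=\langle f,\psi_\lambda\rangle$, and in the cone case $Wf$ has optimal decay.*

Thus $Z$ parametrizes the redundancy of the frame, and it is singular only at $\theta=0$. We shall feed it with data that are extremely small near that point.

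**Theorem 1.5.** *There is a unitary operator $Y=(Y_1,\dots,Y_5)$ from $\ell^2(\Lambda)$ onto $\ell^2(\Lambda)^4\oplus\ell^2(\Lambda^\circ)$, with $Y_i=\sum_{r\ge0}Y_{i,r}$, such that:*

*(i) $Y_{i,r}$ is a product of $r$ factors $S^*$ and of smooth real filters, the same in both cases, followed for $i=5$ by restriction to $\Lambda^\circ$;*

*(ii) $\|Y_{i,r}\|_p\le C_p2^{-r/3}$ for $0<p\le1$;*

*(iii) $Y_{1,r}=\chi_{\delta_r}Y_{1,r}$, where $\delta_r=e^{-C(1+\sqrt r)}$;*

*(iv) $Y_i=Y_i\zeta$ for $i\ne2$, and $Y_2-I=\zeta(Y_2-I)\zeta$.*

Now put $X=I+V(Y_2-I)V^*$ and

$$Uf=\big(WXf+ZY_1V^*f,\ \ Y_3V^*f,\ \ Y_4V^*f,\ \ Y_5V^*f\big).\tag{1.4}$$

**Corollary 1.6.** *The operator $U$ is unitary from $L^2(\mathbb R^2)$ onto $\ell^2(\Lambda)^3\oplus\ell^2(\Lambda^\circ)$, and $UW^*$ is bounded on $\ell^p$ for $0<p\le2$.*

**Proof.** By Theorem 1.5(iv), $Yu=(0,u,0,0,0)$ whenever $Eu=0$. Hence $Y$ maps the range of $E$ onto the space of all outputs whose second component lies in the range of $E$. Also, $V$ maps the range of $E$ unitarily onto $(\ker V^*)^\perp$. Since $Xf=(I-VV^*)f+VY_2V^*f$, the map

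$$f\mapsto(Xf,\ Y_1V^*f,\ Y_3V^*f,\ Y_4V^*f,\ Y_5V^*f)$$

is unitary onto $L^2(\mathbb R^2)\oplus\ell^2(\Lambda)^3\oplus\ell^2(\Lambda^\circ)$. Applying Theorem 1.4(i) to its first two components shows that $U$ is unitary.

Let $p\le1$. Each $Y_i$ is bounded on $\ell^p$, and

$$\|ZY_1\|_p^p\le\sum_r\|Z\chi_{\delta_r}\|_p^p\,\|Y_{1,r}\|_p^p\le C\sum_r\big(\delta_r^{-d}2^{-r/3}\big)^p<\infty .\tag{1.5}$$

By Theorem 1.5(iv), we may replace $V$ by $V\zeta$ throughout (1.4). Since $W^*W=I$, Theorem 1.4(ii) gives $\|\zeta V^*f\|_p\le C\|Wf\|_p$, and therefore $\|Uf\|_p\le C\|Wf\|_p$. The matrix $WW^*$ is bounded on $\ell^p$, as shown in Section 2.1, so the same is true of $UW^*$. The range $1<p\le2$ follows by interpolation. □

A matrix $K$ that is bounded on $\ell^{1/2}$ and on $\ell^2$ preserves optimal decay. Indeed, separating the $N$ largest entries of $c$ from the others gives

$$|Kc|_{(2N)}\le CN^{-2}\Big(\sum_{n\le N}|c|_{(n)}^{1/2}\Big)^2+CN^{-1/2}\Big(\sum_{n>N}|c|_{(n)}^2\Big)^{1/2}.\tag{1.6}$$

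Our orthonormal bases are the images of the coordinate vectors under $U^*$. As $Uf=(UW^*)Wf$, we obtain (1.3) in the affine case and (1.2) in the cone case. Summing the squares in (1.2) gives (1.1). It remains to verify that the bases consist of shearlets as stated, which is done in Section 2.3.

## 2. Proofs.

**2.1. Proof of Theorem 1.4.** To a wedge $\nu$ we attach the coordinates $\eta=\xi M_\nu^{-1}$. For $\kappa=0$ they are $\eta=(4^{-j}\xi_1,\ 2^{-j}\xi_2-\ell4^{-j}\xi_1)$. For $u\in\ell^2(\mathbb Z^2)$ put

$$T_\nu u(\xi)=2^{-3j/2}\sum_ku_ke^{-2\pi i\eta k}.$$

A filter $m$ multiplies $T_\nu u$ by $m(\eta_1)$. A matrix block from $\nu$ to $\nu'$ has **symbol** $\sigma(\xi)$ if its entries are $\int\sigma\,T_\nu e_k\,\overline{T_{\nu'}e_{k'}}\,d\xi$.

Given a constant $C$, call two wedges **neighbors** if $|j-j'|\le C$ and one of the following holds:

- $\kappa=\kappa'$ and their slopes differ by at most $C2^{-j}$;
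- $\kappa\ne\kappa'$ and both slopes are within $C2^{-j}$ of the same number $\pm1$.

**Lemma 2.1.** *Suppose that the blocks of $K$ vanish except between neighbors. Suppose also that their symbols, in the coordinates of either wedge, are supported in a fixed ball and have $C^d$ norm at most $H$. If $p\le1$ and $d>2/p$, then $\|K\|_p+\|K^*\|_p\le CH$.*

**Proof.** Each wedge has boundedly many neighbors. For neighbors, $M_{\nu'}M_\nu^{-1}$ and its inverse are bounded. If $\kappa=\kappa'$, this holds because the matrix equals $B^{\ell'-2^{j'-j}\ell}A^{j'-j}$. Otherwise, pass through the wedges $(0,j,\pm2^j)$ and $(1,j,\pm2^j)$, whose transition matrix has rows $(\pm1,0)$ and $(2^{-j},\mp1)$. The finitely many pairs involving scale $-1$ in the cone case need no argument.

Integration by parts in $\eta$ bounds the entries of a block by $CH(1+|k-M_\nu M_{\nu'}^{-1}k'|)^{-d}$. Their $p$-th powers are uniformly summable in $k$ and in $k'$. □

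We next define regions $Q_j$, radial windows $a_j,b_j$ and angular windows $\omega_\nu$. In the affine case,

$$Q_j=\{|\xi_1|\le4^j/2\},\quad a_j=a(4^{-j}\xi_1),\quad b_j=b(4^{-j}\xi_1),\quad\omega_\nu=\hat\psi_2(\eta_2/\eta_1).$$

In the cone case, let $Q_j=\{|\xi|_\infty\le4^j/2\}$. Choose a smooth even function $\mu$ with $|t|\le\mu(t)\le\max(|t|,\frac1{16})$, and set

$$\rho_j(\xi)=\tfrac12\Big(|\xi_1|+|\xi_2|+2^j\mu\big(2^{-j}(|\xi_1|-|\xi_2|)\big)\Big),\qquad a_j=a(4^{-j}\rho_j),\quad b_j=b(4^{-j}\rho_j).$$

Then $|\xi|_\infty\le\rho_j\le|\xi|_\infty+4^j/16$, and $\rho_j=|\xi|_\infty$ when $\big||\xi_1|-|\xi_2|\big|\ge2^j/16$. We put $a_{-2}=0$ and $b_{-2}=1$. The angular windows are as before, with two exceptions. At scale $-1$ we take $\omega_\nu=1$. For $\ell=\pm2^j$ we take

$$\omega_\nu=\hat\psi_2\big(2^j(\xi_2\mp\xi_1)/|\xi|_\infty\big).$$

In both cases the following properties hold.

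- (P1) At each scale, $\sum_\nu\omega_\nu^2=1$ a.e., and $\omega_\nu\mathbf 1_{Q_j}$ vanishes unless $|\eta|_\infty\le\frac12$.
- (P2) We have $(a_j,b_j)=(1,0)$ on $Q_{j-1}$ and $(a_j,b_j)=(0,1)$ outside $Q_j$.
- (P3) Uniformly in $\nu$, we have $|\partial_\eta^\alpha\omega_\nu|\le C_\alpha|\eta|^{-|\alpha|}$, and the $\eta$-derivatives of $a_j,b_j,b_{j-1}$ are bounded on bounded sets.

The first two follow from the definitions. For (P3), only the wedges near a diagonal in the cone case need attention. By the bounded changes of coordinates above and symmetry, it suffices to take $\nu=(0,j,2^j)$. There

$$\omega_\nu=\hat\psi_2\big(\eta_2/\max(|\eta_1|,|\eta_1+2^{-j}\eta_2|)\big),$$

and $\hat\psi_2$ is locally constant where the maximum fails to be smooth. Moreover, in the first quadrant $4^{-j}\rho_j=\eta_1+2^{-j-1}(\eta_2+\mu(\eta_2))$. Near the coordinate axes, either $a_j=1$ or $\rho_j=|\xi|_\infty$. This proves (P3).

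**Proof of Theorem 1.4.** Write $v_j$ and $v_\nu$ for the restrictions of $v$ to a scale and to a wedge. Define $\Phi_j$ by

$$\widehat{\Phi_jv_j}=\mathbf 1_{Q_j}\sum_{\nu\text{ of scale }j}\omega_\nu T_\nu v_\nu .$$

By (P1) and Parseval's identity, $\Phi_j\Phi_j^*=\mathbf 1_{Q_j}$. Set

$$(Wf)_j=\Phi_j^*\,b_{j-1}a_jf,\qquad(Zv)_j=v_j-\Phi_j^*(1-b_j)\Phi_jv_j-\Phi_j^*a_{j-1}\Phi_{j-1}v_{j-1}.\tag{2.1}$$

(i) On $\bigoplus_j\ker\Phi_j$, the operator $Z$ is the identity. On the orthogonal complement, identify $v_j$ with the function $\widehat{\Phi_jv_j}\in L^2(Q_j)$. The map $(f,v)\mapsto v'=Wf+Zv$ then acts pointwise in $\xi$. For a.e. $\xi$ there is a least scale $i$ with $\xi\in Q_i$, and only the components with $j\ge i$ are present. By (P2),

$$v_i'=a_i\hat f+b_iv_i,\qquad v_{i+1}'=b_i\hat f-a_iv_i,\qquad v_j'=-v_{j-1}\quad(j\ge i+2).$$

This transformation is unitary.

The blocks of $(I-Z)\chi_\delta$ go from a wedge $\nu$ of scale $j$ to neighbors $\nu'$ of scale $j$ or $j+1$. Their symbols are, respectively,

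$$\omega_{\nu'}(1-b_j)\omega_\nu\chi_\delta(\eta_1)\qquad\text{and}\qquad\omega_{\nu'}a_j\omega_\nu\chi_\delta(\eta_1).$$

These are supported in $\delta\le|\eta|\le1$ and have $C^d$ norm $O(\delta^{-d})$. Lemma 2.1, together with $\|\chi_\delta\|_p\le C\delta^{-d}$, completes the proof of (i). The same lemma shows that $WW^*$ is bounded on $\ell^p$.

(ii) Let $Ve_\lambda=h_\lambda$, where

$$\hat h(\xi)=2^{-1/2}\,\mathbf 1_{[5/4,\,7/4]}(|\xi_1|)\,\hat\psi_2(\xi_2).$$

The functions $\hat h(\xi M_\nu^{-1})$ have essentially disjoint supports, for the following reasons.

- For fixed $\kappa$ and $j$, a change of $\ell$ moves $\eta_2$ by at least $|\eta_1|\ge\frac54$.
- Different scales are separated by $|\xi_1|$ in the affine case. In the cone case they are separated by $|\xi|_\infty$, which lies in $4^j[\frac54,\frac{19}8]$.
- In the cone case, $|\xi_2|-|\xi_1|$ is at most $\frac582^j$ for $\kappa=0$ and at least $\frac582^j$ for $\kappa=1$.

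Since $\sum_{n\in\mathbb Z^2}|\hat h(\eta+n)|^2=E(\eta_1)$, it follows that $V^*V=E$. The function $\hat h(\eta)\zeta(\eta_1)$ is smooth, so Lemma 2.1 applies to $WV\zeta$.

(iii) The affine case is immediate from (2.1). In the cone case, choose $\hat g\in C_0^\infty([-\frac12,\frac12]^2)$ equal to 1 on $[-\frac18,\frac18]^2$. Let $G$ be the analysis operator of the integer translates of $g$ together with all $\psi_\lambda$ for which $\kappa\in\{0,1\}$, $j\ge0$ and $|\ell|\le2^j$.

The coefficients of $f\in\mathcal E^2(R)$ against the translates of $g$ decrease rapidly. So the theorem of [9], applied to $f$ and to $f\circ J$, shows that $Gf$ has optimal decay.

The operator $G^*G$ is multiplication by the sum $\Sigma\ge1$ of the squared windows. On the support of $\omega_\nu b_{j-1}a_j$, this sum has boundedly many terms, each uniformly smooth in $\eta$. Hence Lemma 2.1 applies to $W\Sigma^{-1}G^*$. Since $Wf=(W\Sigma^{-1}G^*)Gf$, the claim follows from (1.6). □

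**2.2. Proof of Theorem 1.5.** We construct a filter bank with feedback. The data leaving its first output within distance $\delta$ of $\theta=0$ will have passed through at least $c\log^2(1/\delta)$ scales.

Put $c_n=4^{-n}/2$ and $w_n=16^{-n-2}$ for $n\ge0$. For $\theta\in\mathbb T$, consider the five-dimensional space with an orthonormal basis made of symbols $[\tau]$, for the four solutions of $4\tau=\theta$, and one more symbol $[*]$. Appendix A provides another orthonormal basis $\tilde{\mathbf v}_0(\theta),\dots,\tilde{\mathbf v}_4(\theta)$, whose entries are smooth real filters, with the following properties.

- (F1) For $|\theta|\le\frac3{10}$, we have $\tilde{\mathbf v}_0=[\frac12+\frac\theta4]$, $\tilde{\mathbf v}_1=[\frac\theta4]$ and $\tilde{\mathbf v}_2=[*]$.
- (F2) For $\frac3{10}\le|\theta|\le\frac13$, the vector $\tilde{\mathbf v}_0$ is a combination of $[\frac12+\frac\theta4]$ and $[*]$.
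- (F3) For $\theta=\frac12+t$ with $|t|\le\frac16$, the vector $\tilde{\mathbf v}_0$ is a combination of $[*]$ and $2^{-1/2}([\frac18+\frac t4]+[-\frac18+\frac t4])$. It equals the first for $|t|\ge2w_0$ and the second for $|t|\le w_0$.

Take a smooth function $\Theta_1:\mathbb R\to[0,\frac\pi2]$ that is supported in $(-2,2)$ and equals $\frac\pi2$ on $[-1,1]$. Let $\Theta(\theta)=\sum_{n\ge1}\Theta_1((|\theta|-c_n)/w_n)$. The terms have disjoint supports inside $|\theta|<\frac14$. Define

$$\mathbf v_0=\cos\Theta\,\tilde{\mathbf v}_0+\sin\Theta\,\tilde{\mathbf v}_1,\qquad\mathbf v_1=-\sin\Theta\,\tilde{\mathbf v}_0+\cos\Theta\,\tilde{\mathbf v}_1,\qquad\mathbf v_i=\tilde{\mathbf v}_i\quad(i\ge2),$$

and write $\mathbf v_i(\theta)=\sum_{4\tau=\theta}m_i(\tau)[\tau]+q_i(\theta)[*]$. The filters $m_i,q_i$ are real, the $q_i$ are smooth, and

$$|m_i^{(d)}(\tau)|\le C_d\operatorname{dist}(\tau,\{0,\tfrac12\})^{-3d}.\tag{2.2}$$

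A **step** $\theta\to\tau$ is a pair with $4\tau=\theta$ and $m_0(\tau)\ne0$. A **path** is a succession of steps, possibly none. It is **complete** if $q_0$ is nonzero at its last point.

**Lemma 2.2.** *(i) The paths that start at a given irrational point have bounded length.*

*(ii) If $C$ is large and $\delta_r=e^{-C(1+\sqrt r)}$, then no complete path of length at most $r$ comes within $2\delta_r$ of $\{0,\frac12\}$.*

**Proof.** There are two kinds of steps.

- A *jump* $\theta\to\frac12+\frac\theta4$ requires $|\theta|<\frac13$ and $\big||\theta|-c_n\big|>w_n$ for all $n\ge1$.
- A *descent* $\pm c_n+t\to\pm c_{n+1}+\frac t4$, with $n\ge0$, requires $|t|<2w_n$.

A complete path ends at a point with $|\theta|>\frac3{10}$ whose distance from $\frac12$ exceeds $w_0$.

Consider a path from $\frac12+t$, where $0<|t|<\frac1{12}$. If $|t|\ge2w_0$, no step is possible. Otherwise the path descends through the points $\pm c_n+4^{-n}t$, none of which can end a complete path when $n\ge1$. After finitely many descents it can continue only by a jump.

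If the jump is made from the $n$-th point, then $4^{-n}|t|>w_n$ and $4^{1-n}|t|<2w_{n-1}$. That is,

$$4^{-n}/256<|t|<4^{-n}/32.\tag{2.3}$$

The $n$-th point has modulus in $4^{-n}[\frac38,\frac58]$. So the jump lands at a point $\frac12+t'$ with

$$3|t|\le|t'|\le40|t|.\tag{2.4}$$

Call these $n+1$ steps an *excursion*.

A path from an irrational point makes finitely many descents before its first jump. By (2.4) it then makes finitely many excursions. So there is no infinite path. As each point allows at most two steps, (i) follows.

For (ii), consider a complete path from $\frac12+t$ with $|t|\le\delta$, where $\delta$ is small. Then $t\neq0$, since a path from $\frac12$ only descends. By (2.4), at least $\log_{40}\delta^{-1/2}$ of its excursions begin within $\delta^{1/2}$ of $\frac12$. By (2.3), each of these has at least $\log_4\delta^{-1/2}-4$ steps. The length of the path is therefore at least $c\log^2(1/\delta)$.

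A complete path from a point with $|\theta|\le\delta$ stays within $\delta$ of 0 until it jumps to within $\delta$ of $\frac12$, so the same bound holds. Apply these bounds to the final portions of a given complete path. □

**Proof of Theorem 1.5.** Let $L_i=2S^*m_i$. Fix a string, and let $y^{(r)}$ be the Fourier series of $y$ on the string into which $S^r$ maps it. On the fixed string,

$$(L_iy)(\theta)=\tfrac12\sum_{4\tau=\theta}m_i(\tau)\,y^{(1)}(\tau).$$

Since the $\mathbf v_i(\theta)$ form an orthonormal basis, the operator

$$\mathcal U(y,u)=\big(L_0y+q_0u;\ \ L_1y+q_1u,\ \dots,\ L_4y+q_4u,\ \ y|_{\Lambda^\circ}\big)\tag{2.5}$$

is unitary from $\ell^2(\Lambda)^2$ onto $\ell^2(\Lambda)^5\oplus\ell^2(\Lambda^\circ)$. We feed its first output back into $y$. This leads to the definitions

$$Y_{i,0}=q_i,\quad Y_{i,r}=L_iL_0^{r-1}q_0\quad(1\le i\le4,\ r\ge1),\qquad Y_{5,r}u=(L_0^rq_0u)|_{\Lambda^\circ}.$$

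Iterating the formula for $L_0$ gives a sum over complete paths:

$$(L_0^rq_0u)(\theta)=2^{-r}\sum_{\theta=\tau_0\to\dots\to\tau_r}m_0(\tau_1)\cdots m_0(\tau_r)\,q_0(\tau_r)\,u^{(r)}(\tau_r).\tag{2.6}$$

By Lemma 2.2(ii), neither (2.6) nor $Y_{i,r}$ changes if every filter $m_0,\dots,m_4$ is multiplied by $\chi_{\delta_r}(\tau)\chi_{\delta_r}(\tau-\frac12)$. We make this replacement, which proves (i).

For $|\theta|\le2\delta_r$, the vector $\mathbf v_1(\theta)$ involves only the points $\frac\theta4$ and $\frac12+\frac\theta4$. At these points $L_0^{r-1}q_0u$ vanishes. This proves (iii). Property (iv) follows from (F1).

To prove (ii), let $u$ be a coordinate vector. Then (2.6) is nonzero on at most one string, for which $u^{(r)}(\tau)=e^{-2\pi ik_1\tau}$. Adding $4^r$ to $k_1$ only shifts the output, so we may assume $0\le k_1<4^r$. Locally $d\tau_n/d\theta=4^{-n}$, and hence $u^{(r)}(\tau_r)$ has uniformly bounded $\theta$-derivatives.

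Differentiate (2.6) up to $d$ times. Leibniz's rule gives at most $(r+2)^d$ terms. In each of them at most $d$ factors are differentiated, and by (2.2) these contribute $O(\delta_r^{-3d})$ in total. For each of the other factors $m_0$ we use

$$\tfrac12\sum_{4\tau=\theta}|m_0(\tau)|\le2^{-1/2},$$

which holds because the sum involves at most two entries of a unit vector. Summing successively over $\tau_r,\dots,\tau_1$ bounds the $C^d$ norm of (2.6), and so the decay of its Fourier coefficients. The same argument applies with a first factor $L_i$. For $d>2/p$ we obtain

$$\|L_0^rq_0\|_p+\|Y_{i,r}\|_p\le C(r+1)^d\,2^{-r/2}\,\delta_r^{-3d}.\tag{2.7}$$

This proves (ii).

It remains to show that $Y$ is unitary. For $u\in\ell^1$, the series $y=\sum_rL_0^rq_0u$ converges in $\ell^1$, and $\mathcal U(y,u)=(y;Yu)$. Hence $\|Yu\|_2=\|u\|_2$, and $Y$ extends to an isometry.

Let $\Omega_r$ be the set of points from which no path of length $r$ starts. By Lemma 2.2(i), these sets increase to a set of full measure. Moreover, $(L_0^*)^r$ annihilates every sequence whose Fourier series are supported in $\Omega_r$.

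Let $v=(v_1,\dots,v_5)$ have all its Fourier series supported in the set of $\theta\in\Omega_r$ whose four preimages also lie in $\Omega_r$. As $r$ varies, such $v$ are dense. The series

$$y'=\sum_{n\ge0}(L_0^*)^n\Big(\sum_{i=1}^4L_i^*v_i+v_5\Big)$$

has finitely many nonzero terms, and $\mathcal U^*(y';v)=(y',u')$ for some $u'$. Thus $\|u'\|_2=\|v\|_2$. Taking the inner product of $\mathcal U(y,u)=(y;Yu)$ with $(y';v)$ gives $\langle Yu,v\rangle=\langle u,u'\rangle$. So $Y^*v=u'$, and $Y^*$ is also an isometry. □

**2.3. Proof of Theorems 1.1 and 1.2.** By (1.4), the basis consists of the functions

$$\begin{aligned}\Psi^0_\lambda&=W^*e_\lambda+V(Y_2^*-I)V^*W^*e_\lambda+VY_1^*Z^*e_\lambda,\\ \Psi^i_\lambda&=VY_i^*e_\lambda,\qquad i=3,4,5,\end{aligned}\tag{2.8}$$

where $\lambda\in\Lambda^\circ$ when $i=5$. They are real-valued, because all the operators involved commute with complex conjugation.

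If $\lambda$ has scale $j$, then $V^*W^*e_\lambda$ and $Z^*e_\lambda$ are supported on neighbors of its wedge. The operators $Y_i^*$ preserve directions and never lower the scale. Hence $\hat\Psi^i_\lambda$ is supported within an angle $O(2^{-j})$ of the direction of $\lambda$. In the affine case, more precisely, $\xi_2/\xi_1=2^{-j}(\ell+O(1))$ on the support.

**Proof of Theorem 1.1.** Let $\Gamma$ be the group of operators $\gamma g=g_{0,\ell,k}$, and let $Dg=g_{1,0,0}$. Since $AB=B^2A$, we have $\gamma D=D\alpha(\gamma)$, where $\alpha(\ell,k)=(2\ell,Ak)$. The subgroup $\alpha(\Gamma)$ has index 16.

Write an index as $(j,\gamma')$, so that $g_{(j,\gamma')}=D^j\gamma'g$. The group $\Gamma$ acts freely on the indices of scale $j\ge0$ by

$$\gamma\cdot(j,\gamma')=(j,\alpha^j(\gamma)\gamma'),\qquad\text{and then}\qquad g_{\gamma\cdot\lambda}=\gamma g_\lambda .$$

This action commutes with $S$. It also commutes with filters, since translation in $x_1$ is central in $\Gamma$. By Theorem 1.5(i), each $Y_i^*$ therefore commutes with $\Gamma$ on sequences supported on scales $j\ge0$.

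Let $\lambda$ have scale 1. By (2.1), $Z^*e_\lambda$ is supported on scales 0 and 1. It depends equivariantly on $\lambda$, because multipliers in $\xi_1$ commute with $\Gamma$. Next, $\hat\psi_\lambda$ vanishes for $|\xi_1|\le\frac7{16}$, and this region contains the support of every $\hat h_{\lambda'}$ of negative scale. So $V^*\psi_\lambda$ is supported on nonnegative scales, and it too depends equivariantly on $\lambda$.

It follows that $\Psi^i_{\gamma\cdot\lambda}=\gamma\Psi^i_\lambda$ in each of these cases:

- $i=0$ and $\lambda$ has scale 1, which gives 16 orbits;
- $i=3$ or $4$ and $\lambda$ has scale 0, which gives one orbit each;
- $i=5$ and $\lambda\in\Lambda^\circ$ has scale 1. Here $\ell$ or $k_2$ is odd, which gives 12 orbits.

Let $\varphi^1,\dots,\varphi^{30}$ be representatives of these orbits. Raising the scale of $\lambda$ by one replaces $\Psi^i_\lambda$ by $D\Psi^i_\lambda$. Hence (2.8) is exactly $\mathcal{SH}(\varphi^1,\dots,\varphi^{30})$.

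Finally, the sequences $\zeta V^*\psi_\lambda$ and $\chi_{\delta_r}Z^*e_\lambda$ decrease rapidly and are supported on finitely many wedges. Expanding $Y_i^*=\sum_rY_{i,r}^*$ in (2.8), with $V\zeta$ in place of $V$, therefore writes each $\hat\varphi^i$ as a sum of smooth functions. The $r$-th of them is supported where $|\xi_1|$ is comparable to $4^r$. The sum is locally finite, so $\hat\varphi^i\in C^\infty$. The estimate (1.3) was proved in Section 1.4. □

**Proof of Theorem 1.2.** Suppose that $\kappa=0$ and $|\ell|\le2^j-C$, with $C$ large. Then the wedges and symbols that determine $W^*e_\lambda$, $V^*W^*e_\lambda$ and $Z^*e_\lambda$ are the same in the two cases. So are the relevant columns of $Y_i^*$ and the condition $\lambda\in\Lambda^\circ$. Hence $\Psi^i_\lambda$ is the same function as in the affine case. For $\kappa=1$ it is that function composed with $J$.

The shearlet $\varphi^i_{j,\ell,k}$ corresponds to a wedge $(0,j,\ell)$, $(0,j+1,2\ell)$ or $(0,j+1,2\ell+1)$. Thus the basis contains the family (i) if $C_0$ is large.

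The remaining elements of scale $j$ come from boundedly many wedges, all within an angle $O(2^{-j})$ of a diagonal. By the support bounds in Section 2.1, formula (2.8) for these elements involves only scales at least $\max(j-2,-1)$.

Translation by $t\in2^{3-j}\mathbb Z^2$ acts on all those scales by $k\mapsto k+M_\nu t$. This action commutes with $S$ and with filters, and it preserves the part of $\Lambda^\circ$ of scale $j$. The translation therefore permutes the elements (2.8) of each wedge of scale $j$, with at most $2^{j+6}$ orbits for each $i$. This gives (ii). The estimates were proved in Section 1.4. □

**2.4. Proof of Theorem 1.3.** We work in the affine case and write $\equiv$ for equality modulo compact operators.

For $\sigma\in C_0(\mathbb R^2\times\mathbb R)$, let $\operatorname{Op}(\sigma)$ be a singular integral operator of order zero with principal symbol $\sigma(x,\xi_2/\xi_1)$. It is determined modulo compact operators, and its essential norm is $\sup|\sigma|$.

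We use the following case of the index theorem [1]. Suppose that a $2\times2$ system of order zero on $\mathbb R^2$ is the identity outside a compact set, and that its symbol maps $\mathbb R^2\times S^1$ into $SU(2)=S^3$. Then it is Fredholm, and its index is, up to sign, the degree of this map.

Put $x_\lambda=M_\nu^{-1}k$ and $t_\lambda=2^{-j}\ell$. Let $\Delta_\sigma$ be the diagonal matrix with entries $\sigma(x_\lambda,t_\lambda)$ for $j\ge0$ and 0 for $j<0$.

**Lemma 2.3.** *We have $W\operatorname{Op}(\sigma)\equiv\Delta_\sigma W$.*

**Proof.** By density we may take $\sigma(x,t)=g(x)m(t)$ with $\hat g,m\in C_0^\infty$, and $\operatorname{Op}(\sigma)=g(x)\,m(\xi_2/\xi_1)$. Fix a large $j_0$.

The part of $\Delta_\sigma$ on scales $j\le j_0$ is compact. So is the corresponding part of $W\operatorname{Op}(\sigma)$, because only a bounded set of frequencies contributes to it.

For $j>j_0$, row $\lambda$ of the difference vanishes unless $|t_\lambda|\le C$. In that case $\|M_\nu^{-1}\|\le C2^{-j}$ and $\xi_2/\xi_1=t_\lambda+2^{-j}\eta_2/\eta_1$. By the mean value theorem, the row is the inner product with

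$$2^{-j}(1+|x_\lambda|)^{-1}(g^\lambda)_\lambda,$$

where the functions $\hat g^\lambda$ are uniformly smooth and supported in a fixed compact subset of $\{\eta_1\ne0\}$. The estimate in the proof of Lemma 2.1 and Schur's test show that $\{(g^\lambda)_\lambda\}$ is a Bessel sequence. The numerical factors tend to zero on the set of indices in question, so the difference is compact. □

**Proof of (a).** Suppose that all generators lie in $H^s$. Fix one of them, $\varphi$. Let $G$ be the analysis operator of $\mathcal{SH}(\varphi)$, and put $K=GW^*$, so that $G=KW$. By (1.3) and the boundedness of $WW^*$, the columns of $K$ are bounded in $\ell^p$.

Let $K_r$ be the part of $K$ that lowers the scale by $r\in\mathbb Z$. By dilation invariance, it is a direct sum of copies of one block.

For $r\ge0$, take the block from scale $r$ to scale 0. Scale $r$ splits into $16^r$ orbits of $\Gamma$. On the orbit of an index $\beta$, the block is convolution on $\Gamma$ with $z_\beta(\gamma)=\langle\psi_\beta,\gamma\varphi\rangle$. We have $\|z_\beta\|_p\le C$ and, summing over representatives of the orbits,

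$$\sum_\beta\|z_\beta\|_2^2=\int|\hat\varphi(\xi)|^2\,\hat\psi_1(4^{-r}\xi_1)^2\,d\xi\le C\,16^{-rs}.$$

With $\vartheta=p/(2-p)$, Hölder's inequality gives $\|z_\beta\|_1\le\|z_\beta\|_p^\vartheta\|z_\beta\|_2^{1-\vartheta}$, and then

$$\|K_r\|_2^2\le\sum_\beta\|z_\beta\|_1^2\le C\,16^{r(\vartheta-s(1-\vartheta))}.$$

The exponent is negative, because $s>\vartheta/(1-\vartheta)=p/(2-2p)$.

For $r<0$, take the blocks that start at scale 0. They consist of convolutions whose kernels are disjoint pieces of one column of $K$. So $\sum_{r<0}\|K_r\|_2$ is at most the $\ell^1$ norm of that column.

Truncating the sum over $r$, and then the kernels, approximates $K$ in operator norm. Each approximation is a finite linear combination of partial permutation matrices. Each of these sends the index of $D^j\gamma\psi_{\lambda_1}$ to the index of $D^j\gamma\psi_{\lambda_2}$, for all $j$ and $\gamma$, where $\lambda_1,\lambda_2$ are fixed and have nonnegative scales.

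For bounded slopes and large $j$, such a matrix moves $(x_\lambda,t_\lambda)$ by $O(2^{-j})$. Its commutator with $\Delta_\sigma$ is therefore compact when $\sigma$ has compact support. Hence $K\Delta_\sigma\equiv\Delta_\sigma K$, and Lemma 2.3 gives

$$G\operatorname{Op}(\sigma)\equiv\Delta_\sigma G.$$

The analysis operator of the whole Riesz basis is invertible. So $\operatorname{Op}(\sigma)$ is similar, modulo compact operators, to a direct sum of $L$ copies of $\Delta_\sigma$. The same holds for matrix-valued $\sigma$.

Choose a smooth, compactly supported $\sigma$ such that $I+\sigma:\mathbb R^3\to SU(2)$ has degree 1. Then $I+\Delta_\sigma$ is unitary, so $I+\operatorname{Op}(\sigma)$ has index 0. However, $\xi_2/\xi_1$ runs through $\mathbb R$ twice, increasing both times, as $\xi$ goes around $S^1$. The symbol thus has degree $\pm2$, which contradicts the index theorem. □

**Proof of (b).** Put $\varepsilon=p/100$ and repeat Section 2.2 with $w_n=16^{-n-2}4^{-\varepsilon n}$. The bound (2.2) and the first inequality in (2.4) remain valid.

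For an excursion of $n+1$ steps from $\frac12+t$ to $\frac12+t'$, put $z=\log_4(1/|t|)$ and $z'=\log_4(1/|t'|)$. The computation that gave (2.3) now gives

$$z=(1+\varepsilon)n+O(1),\qquad z'=n+O(1).$$

So $\varepsilon n/2\le z-z'\le2\varepsilon n$ once $z\ge C/\varepsilon$. Summing over excursions shows that a complete path from $\frac12+t$ has length at least $z/(2\varepsilon)-C_\varepsilon$, and that every path from this point has length at most $4z/\varepsilon+C_\varepsilon$.

By the lower bound, Lemma 2.2(ii) holds with $\delta_r=c_\varepsilon4^{-2\varepsilon r}$. Choose an integer $d$ with $2/p<d\le3/p$. Then (2.7) gives

$$\|Y_{i,r}\|_p+\|ZY_{1,r}\|_p\le C(r+1)^d\,2^{-r/2}\,\delta_r^{-4d}\le C(r+1)^d\,2^{-r/50}.$$

The proofs of unitarity, of Corollary 1.6 for this $p$, and of the shearlet structure now apply unchanged.

By the upper bound, a path of length $r$ starts within $C4^{-\varepsilon r/4}$ of the set $\{0\}\cup\{\pm c_n:n\ge0\}$. Indeed, an initial jump from $\theta$ lands at $\frac12+\frac\theta4$, and initial descents from $\pm c_n+t$ form the end of an excursion from $\frac12+4^nt$. Hence $\mathbb T\setminus\Omega_r$ has measure at most $C(r+1)4^{-\varepsilon r/4}$.

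The sequences $e_\lambda$, $V^*\psi_\lambda$ and $Z^*e_\lambda$ in (2.8) are supported on finitely many wedges and have bounded Fourier series in $k$. Since $(L_0^*)^r$ is a contraction that annihilates the part supported in $\Omega_r$, the $r$-th term in the expansion of a generator has squared $L^2$ norm at most $C(r+1)4^{-\varepsilon r/4}$. Its Fourier transform is supported in $|\xi|\le C4^r$. The generators therefore lie in $H^s$ for every $s<\varepsilon/8=p/800$. □

**2.5. Additional Remarks.**

- By Theorem 1.3(a), in any basis with the properties of Theorem 1.1, some generator lies in no space $H^s$ with $s>0$. Theorem 1.2 uses only $p=\frac12$, so it also holds with the generators of Theorem 1.3(b) for that value of $p$.
- The best Sobolev exponent compatible with (1.3) lies between $p/1000$ and $p/(2-2p)$. This determines its order as $p\to0$, but not its value.
- Our generators are infinite sums of band-limited pieces, and we claim no pointwise decay for them. We have not determined whether fewer than 30 generators, or a single one, would suffice.

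## Appendix A. Construction of the windows and filters.

Let $\Theta_0$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$, and such that $\Theta_0(t)+\Theta_0(1-t)=\frac\pi2$. The windows of Section 1.2 can be taken to be

$$a(t)=\cos\Theta_0(16|t|-7),\qquad b(t)=\sin\Theta_0(16|t|-7),\qquad\hat\psi_2(t)=\cos\Theta_0(4|t|-\tfrac32).$$

For the filters, define $\tilde{\mathbf v}_0$ on $[0,\frac12]$ by rotating smoothly between the vectors prescribed in (F1)–(F3). For $|\theta|\le\frac3{10}$, complete the three vectors of (F1) with

$$2^{-1/2}\big([\tfrac14+\tfrac\theta4]+[-\tfrac14+\tfrac\theta4]\big),\qquad2^{-1/2}\,i\,\big([\tfrac14+\tfrac\theta4]-[-\tfrac14+\tfrac\theta4]\big).$$

For $\theta=\frac12+t$ with $|t|\le w_0$, use $[*]$ and the analogous sums and differences for the pairs $[\pm\frac18+\frac t4]$ and $[\pm\frac38+\frac t4]$. One of these sums is $\tilde{\mathbf v}_0$. Both local bases are unchanged when $\theta,\tau$ are replaced by $-\theta,-\tau$ and the entries are conjugated.

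On the remaining interval $[\frac3{10},\frac12-w_0]$, the orthogonal complement of $\tilde{\mathbf v}_0$ has a smooth orthonormal basis. Since $U(4)$ is connected, this basis can be made to join the two local choices smoothly. Extending to negative $\theta$ by the symmetry above gives the required real filters.
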